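# Inference on Pairs of Ising Ferromagnets Below the $\log p$ Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering the graphs of two structurally similar Ising models on $p$ nodes takes at least order $\log p$ samples in the worst case, even when a small constant fraction of the edges may be wrong. This paper determines what fewer samples reveal, for ferromagnetic models without external field.

For every class of model pairs closed under disjoint unions, and every parameter of size $O(p)$ that adds over such unions, we find the exact limiting minimax error attainable with a bounded number of samples. It is the error of the best affine approximation of the parameter by those power sums of pairwise correlations that stay bounded on the class. For bounded-degree models strictly inside the tree uniqueness regime, these power sums asymptotically determine the law of the unlabeled data for up to $c\log p$ samples.

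We then consider testing whether two unknown graphs with a common coupling $\lambda$ are equal or differ in at least $d$ edges, for bounded-degree graphs and for subgraphs of a lattice. Up to and including the critical coupling, the sample complexity is $(2+o(1))\log(p/d)/\log(1+\tanh^2\lambda)$ when $p^{1-c}\le d=o(p)$, and it is bounded when $d$ is proportional to $p$. Above the critical coupling it is $\Theta(\log p)$, and $c\log p$ samples estimate no additive parameter better, in the minimax sense, than a constant guess.

## 1 Introduction

A graphical model represents the conditional dependence among random variables by a graph. Many applications involve two related graphs on the same nodes, such as a regulatory network before and after a treatment. When the two graphs are known to share part of their structure, their samples can be processed jointly.

Neither shared structure nor a tolerance for errors removes the dependence on the number of nodes. Locating a typical edge among $p$ nodes requires order $\log p$ samples. This leaves two questions.

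1. A joint decoder takes the similarity of the graphs as given. Can this similarity be tested or measured with fewer samples than recovery needs?
2. More generally, which properties of two graphs can be inferred when there are too few samples to locate their edges?

We answer both for zero-field ferromagnets, under the conditions stated in Section 4.

### 1.1 Related Work

**Recovery.** Information-theoretic limits for exact recovery are given in [Santhanam and Wainwright, 2012]. For bounded degrees, and couplings bounded away from $0$ and $\infty$, $O(\log p)$ samples suffice [Bresler, 2015; Vuffray et al., 2016]. The $\log p$ requirement persists under an edit-distance criterion [Scarlett and Cevher, 2016]. Pairs of graphs that share a subgraph on a fraction $\eta$ of the nodes are studied in [Sihag and Tajer, 2019]. Our starting point is the analysis of their approximate recovery in [Source], whose Ensemble 1 gives the $\log p$ barrier for pairs.

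**Testing.** Testing against a known Ising model is studied in [Daskalakis et al., 2019; Bezáková et al., 2020], and testing of graph properties in [Neykov and Liu, 2019]. The closest study is [Gangrade et al., 2020]. It shows that detecting small changes is about as hard as recovery, while detecting many edge deletions from a known forest or high-temperature ferromagnet is much easier. In our problem neither graph is known, so the test has no list of candidate edges.

**Methods.** Several ingredients of our proofs have precedents.

- U-statistics for power sums of covariances appear in [He et al., 2021].
- A hidden matching between two databases can be detected from few features [Elimelech and Huleihel, 2023].
- Duality between approximation and moment matching, and limit theorems for histograms, are established tools for independent observations [Valiant and Valiant, 2011; Wu and Yang, 2016].
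- Our normal approximation uses the decomposition of [Bolthausen, 1982].
- At the uniqueness threshold, $O(\sqrt p)$ influence bounds are given in [Chen et al., 2025; Pei, 2026]. Lemma 2 adapts the tilting argument of the latter.
- The separation of edges from non-edges by their correlations at high temperature appears in [Bento and Montanari, 2009].

### 1.2 Contributions

Theorem 1 gives an exact formula for the error attainable from a bounded number of samples. It covers every additive parameter on every class closed under disjoint unions, with no restriction on degrees or temperature. Theorem 2 treats arbitrary parameters and subclasses for bounded-degree models in the strict uniqueness regime. Its comparison bound holds for up to $c\log p$ samples.

Theorems 3–5 determine the cost of assessing similarity. Table 1 summarizes them for bounded-degree graphs with a common coupling. The results for testing also hold for subgraphs of $\mathbb Z^\nu$, where the threshold is the critical point of the lattice.

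**Table 1.** Samples per model for maximum degree $\Delta\ge3$, coupling $\lambda$, and $1\le d\le p/12$. Here $\tanh\lambda_c=1/(\Delta-1)$.

| Task | Regime | Samples |
|---|---|---|
| Equal graphs versus edit distance $\ge d$ | $\lambda\le\lambda_c$ | $\Theta(\log(p/d))$ |
| Equal graphs versus edit distance $\ge d$ | $\lambda>\lambda_c$ | $\Theta(\log p)$ |
| Edit distance within a constant factor and $\pm d$ | $\lambda<\lambda_c$ | $O(\log(p/d))$ |
| Edit distance within $\pm d$ | $\tanh\lambda<1/(2\Delta-1)$ | $\Theta(\log(p/d))$ |
| Similarity level $\eta$ within $\pm 0.01$ | $\lambda<\lambda_c$ | $\Theta(\log p)$ |

## 2 Graph Model

A *model* on $V=\{1,\dots,p\}$ is a distribution

$$\mathbb P(\sigma)\propto\exp\Big(\sum_{u<v}J_{uv}\sigma_u\sigma_v\Big),\qquad \sigma\in\{-1,1\}^p,\quad J_{uv}\ge0. \tag{1}$$

Its edges are the pairs with $J_{uv}>0$. We write $\langle\cdot\rangle$ for its expectation and $R(u,v)\triangleq\langle\sigma_u\sigma_v\rangle$.

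A *pair* $M$ consists of two models on the same $|M|=p$ nodes, with graphs $\mathcal G_j=(V,E_j)$ and correlations $R_j$, for $j\in\{1,2\}$. For nonnegative integers $(a,b)\ne(0,0)$, define the *correlation moments*

$$s_{ab}(M)\triangleq\frac1p\sum_{u,v\in V}R_1(u,v)^aR_2(u,v)^b . \tag{2}$$

Correlations are nonnegative and the diagonal is included, so $s_{ab}\ge1$.

A *class* is a set of pairs, of unbounded sizes, that is closed under relabeling of the nodes. It is *union-closed* if it contains the one-node pair and is closed under disjoint unions. We use three union-closed classes, with $\Delta\ge3$, $\nu\ge2$ and $\lambda>0$.

- $\mathcal I(\Delta,\alpha,\beta)$: both graphs have maximum degree at most $\Delta$, and all nonzero couplings lie in $[\alpha,\beta]$.
- $\mathcal I(\Delta,\lambda)\triangleq\mathcal I(\Delta,\lambda,\lambda)$. Its critical coupling is $\lambda_c\triangleq\operatorname{artanh}(1/(\Delta-1))$.
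- $\mathcal L(\nu,\lambda)$: each graph is isomorphic to a finite subgraph of $\mathbb Z^\nu$, and all nonzero couplings equal $\lambda$. Here $\lambda_c$ is the critical coupling of the Ising model on $\mathbb Z^\nu$.

## 3 Problem Formulation

We observe $n$ samples from each model, all independent. A *parameter* is a real function $f$ on a class that is invariant under relabeling and has $f(M)/|M|$ bounded. It is *additive* if $f(M\sqcup M')=f(M)+f(M')$. Two additive measures of similarity are

$$\mathrm{dist}(M)\triangleq|E_1\triangle E_2|,\qquad \mathrm{sh}(M)\triangleq\max\{|U|:\mathcal G_1[U]=\mathcal G_2[U]\}. \tag{3}$$

Thus $\mathrm{sh}(M)/p$ is the largest $\eta$ for which the graphs share a subgraph on $\eta p$ nodes. On the three classes above, connected subgraph counts, entropies, and the KL divergence between the two models are also additive parameters.

We use three minimax criteria. Each requires success with probability at least $3/4$ for every relevant $p$-node pair in the class.

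- $\epsilon_{n,p}(f)$ is the infimum of the $\epsilon$ for which some estimator satisfies $|\hat f-f|\le\epsilon p$.
- $n_f(p,d)$ is the least $n$ for which some estimator satisfies $|\hat f-f|\le d$.
- $n_{\rm test}(p,d)$ is the least $n$ for which some test distinguishes $\mathrm{dist}=0$ from $\mathrm{dist}\ge d$, where $d$ is an integer.

Constants $c,C>0$ may change between occurrences. They and all implicit constants depend on the class, but not on $n$, $p$ or $d$. Order statements refer to sufficiently large $p$.

## 4 Main Results

### 4.1 General Characterization

Call an index $(a,b)$ *tame* for a class if $s_{ab}$ is bounded on that class.

**Theorem 1.** *Let $f$ be an additive parameter on a union-closed class $\mathcal C$. Then*

$$\lim_{n\to\infty}\limsup_{p\to\infty}\epsilon_{n,p}(f)=\epsilon^*(f)\triangleq\inf_{c_0,(c_{ab})}\ \sup_{M\in\mathcal C}\Big|\frac{f(M)}{|M|}-c_0-\sum_{(a,b)\ \rm tame}c_{ab}\,s_{ab}(M)\Big|, \tag{4}$$

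*where only finitely many coefficients are nonzero. The same holds with $\liminf$ in place of $\limsup$.*

In particular, $f/p$ can be estimated to every fixed accuracy from a bounded number of samples exactly when it is a uniform limit of affine combinations of tame moments.

Let $Q_M^n$ be the law of the data after a uniformly random relabeling of the nodes. Define

$$\Gamma_n(M,M')^2\triangleq\sum_{\substack{0\le a,b\le n\\(a,b)\neq(0,0)}}\binom na\binom nb\frac{(s_{ab}(M)-s_{ab}(M'))^2}{s_{ab}(M)\,s_{ab}(M')}. \tag{5}$$

**Theorem 2.** *Suppose $(\Delta-1)\tanh\beta<1$. There is $c>0$ such that, for large $p$, all $n\le c\log p$, and all $p$-node pairs $M,M'\in\mathcal I(\Delta,0,\beta)$,*

$$\mathrm{TV}(Q_M^n,Q_{M'}^n)\le\tfrac12\Gamma_n(M,M')+p^{-c}. \tag{6}$$

*Moreover, for any parameter $f$ on any subclass,*

$$\lim_{n\to\infty}\limsup_{p\to\infty}\epsilon_{n,p}(f)=\tfrac12\lim_{k\to\infty}\omega_k,\qquad \omega_k\triangleq\limsup_{p\to\infty}\ \sup\frac{|f(M)-f(M')|}{p}. \tag{7}$$

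*The supremum is over $p$-node members with $|s_{ab}(M)-s_{ab}(M')|\le1/k$ for all $a+b\le k$.*

### 4.2 Testing for Similarity

**Theorem 3.** *Consider $\mathcal I(\Delta,\lambda)$ or $\mathcal L(\nu,\lambda)$ with $\lambda\le\lambda_c$, and let $1\le d\le p/4$.*

*(a) We have $n_{\rm test}(p,d)=\Theta(\log(p/d))$. There is $c>0$ such that, if $d\ge p^{1-c}$ and $p/d\to\infty$, then*

$$n_{\rm test}(p,d)=(2+o(1))\frac{\log(p/d)}{\log(1+\tanh^2\lambda)}. \tag{8}$$

*(b) In $\mathcal I(\Delta,\lambda)$ with $\lambda<\lambda_c$, $O(\log(p/d))$ samples give an estimate that lies in $[\mathrm{dist}-d,\ C\,\mathrm{dist}+d]$ with probability at least $3/4$.*

The constant in (8) does not depend on the degree or the dimension. Isolated edges are the hardest case, even at the critical point. Above that point the behavior is different.

**Theorem 4.** *Consider $\mathcal I(\Delta,\lambda)$ or $\mathcal L(\nu,\lambda)$ with $\lambda>\lambda_c$. There is $c>0$ such that, for every additive parameter $f$ and every sequence $n\le c\log p$,*

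$$\lim_{p\to\infty}\epsilon_{n,p}(f)=\frac12\Big(\sup_M\frac{f(M)}{|M|}-\inf_M\frac{f(M)}{|M|}\Big). \tag{9}$$

*Also, $n_{\rm test}(p,d)=\Theta(\log p)$ for $1\le d\le p/4$.*

The right side of (9) is attained without any data. The proof shows that a small fraction of nodes, placed in magnetized components, can conceal the structure of the rest.

### 4.3 Estimating the Similarity

**Theorem 5.** *(a) Let $t=\tanh\beta$ and suppose that*

$$(\Delta-1)t<1,\qquad \tanh\alpha>\frac{\Delta t^2}{1-(\Delta-1)t}. \tag{10}$$

*In $\mathcal I(\Delta,\alpha,\beta)$, we have $n_{\rm dist}(p,d)=\Theta(\log(p/d))$ for integers $1\le d\le p/12$.*

*(b) Fix $0<\alpha_0<\beta_0<1$ with $\alpha_0<\beta_0^2/(1-\beta_0)$. For every sufficiently large $\Delta$ there is $\epsilon>0$ such that $n_{\rm dist}(p,\epsilon p)=\Theta(\log p)$ in $\mathcal I(\Delta,\alpha_0/\Delta,\beta_0/\Delta)$.*

*(c) In $\mathcal I(\Delta,\lambda)$ with $\lambda<\lambda_c$, we have $n_{\rm sh}(p,p/100)=\Theta(\log p)$.*

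If instead $\alpha_0>\beta_0^2/(1-\beta_0)$, then (10) holds for large $\Delta$. Hence parts (a) and (b) locate a second threshold, inside the uniqueness regime, in the limit of large degree.

## 5 Conclusion

For zero-field ferromagnets, the tame correlation moments determine how well an additive parameter can be estimated from a bounded number of samples. For bounded-degree and lattice graphs with a common coupling, testing for a linear edit distance takes a bounded number of samples exactly when $\lambda\le\lambda_c$.

We have not treated signed couplings or external fields. The leading constant for $d<p^{1-c}$, and the case $\alpha_0=\beta_0$ of Theorem 5(b), are also left open.

## A Proofs of Sufficient Conditions

Write $\sigma_B=\prod_{v\in B}\sigma_v$. We use the following inequalities for ferromagnets.

**(F1)** [Griffiths, 1967; Kelly and Sherman, 1968] With nonnegative fields, $\langle\sigma_B\rangle$ is nonnegative and nondecreasing in the couplings, and $\langle\sigma_B\sigma_{B'}\rangle\ge\langle\sigma_B\rangle\langle\sigma_{B'}\rangle$.

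**(F2)** [Newman, 1975] At zero field, for $|B|$ odd and $u\notin B$,
$$\langle\sigma_u\sigma_B\rangle\le\sum_{v\in B}\langle\sigma_u\sigma_v\rangle\langle\sigma_{B\setminus v}\rangle .$$
In particular, a four-point function is at most the sum over its three pairings. This last statement is immediate when nodes coincide.

**(F3)** [Fisher, 1967] At zero field, $R(u,v)$ is at most the sum of $\prod_e\tanh J_e$ over the self-avoiding paths from $u$ to $v$.

Let $X^1,\dots,X^n$ be the samples of the first model and $X^{n+1},\dots,X^{2n}$ those of the second. The *type* of node $u$ is $X_u\triangleq(X_u^i)_{i\le2n}$. For nonempty $S\subseteq\{1,\dots,2n\}$, define

$$\chi_S(x)\triangleq\prod_{i\in S}x_i,\qquad W_S\triangleq p^{-1/2}\sum_u\chi_S(X_u). \tag{11}$$

We say that $S$ has index $(a,b)$ if it contains $a$ samples of the first model and $b$ of the second. We then write $s_S=s_{ab}$. The samples are independent and each is symmetric under a global flip. Therefore,

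$$\mathbb EW_S=0,\qquad \mathbb EW_SW_T=s_S\mathbf 1\{S=T\}. \tag{12}$$

Let $\hat s_{ab}$ be the average of $W_S^2$ over all $S$ of index $(a,b)$. It is unbiased for $s_{ab}$. We bound its variance under the decay condition

$$\sum_{v\in U}R(u,v)\le K|U|^{1-\gamma}\quad\text{for all }u\in V,\ U\subseteq V, \tag{13}$$

where $K,\gamma>0$ are constants.

**Lemma 1.** *(i) For every pair, $\mathbb EW_S^4\le3^{|S|}s_S^2$.*

*(ii) Suppose both models satisfy (13), and fix an integer $q>1/\gamma$. For $a,b\le n$ with $a+b\ge3q$,*

$$\operatorname{Var}\hat s_{ab}\le\frac{Cn^{2q}}{\binom na\binom nb}+C\,3^{a+b}p^{-\gamma}. \tag{14}$$

*Proof.* Let $\langle\cdot\rangle_i$ and $R^{(i)}$ refer to the model of sample $i$. Then

$$\mathbb EW_S^4=p^{-2}\sum_{u,v,u',v'}\prod_{i\in S}\langle\sigma_u\sigma_v\sigma_{u'}\sigma_{v'}\rangle_i . \tag{15}$$

By (F1) and (F2), this does not decrease when each $X^i$ is replaced by an independent centered Gaussian vector with the same covariance. The second moment is unchanged.

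After the replacement, $W_S$ is linear in each of $|S|$ Gaussian vectors. A linear form satisfies $\|\cdot\|_4=3^{1/4}\|\cdot\|_2$. Apply this to one vector at a time, using Minkowski's inequality to exchange the norms. This proves (i).

For (ii), set $w(u,v)=R_1(u,v)^q+R_2(u,v)^q$ and $\bar R=R_1+R_2$. By (13), the $j$-th largest entry in a row of either correlation matrix is at most $Kj^{-\gamma}$. Hence $w$ has bounded row sums. The row sums of $\bar R$ are at most $2Kp^{1-\gamma}$, so

$$p^{-2}\sum_{u,v,u',v'}w(u,v)w(u',v')\big(\bar R(u,u')+\bar R(u,v')\big)\le Cp^{-\gamma}. \tag{16}$$

Any product of at least $q$ factors $R^{(i)}(u,v)$ is at most $w(u,v)$.

Bound each factor of (15) by its three pairings and expand. The three terms that use a single pairing contribute $3s_S^2\le C$. Every other term uses one pairing at least $q$ times and another at least once, so (16) applies to it. Thus

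$$\mathbb EW_S^4\le C+C\,3^{|S|}p^{-\gamma}. \tag{17}$$

Now let $S,T$ have index $(a,b)$ and satisfy $|S\setminus T|\ge q$. Then $\operatorname{Cov}(W_S^2,W_T^2)$ is at most

$$p^{-2}\sum_{u,v,u',v'}w(u,v)w(u',v')\Big[\prod_{i\in S\cap T}\langle\sigma_u\sigma_v\sigma_{u'}\sigma_{v'}\rangle_i-\prod_{i\in S\cap T}R^{(i)}(u,v)R^{(i)}(u',v')\Big].$$

The bracket is nonnegative by (F1). By telescoping and (F2), it is at most $|S|(\bar R(u,u')+\bar R(u,v'))$. So the covariance is at most $C|S|p^{-\gamma}$.

For each $S$, at most $(2n)^{2q}$ sets $T$ of the same index have $|S\setminus T|<q$. For these we use (17) and the Cauchy–Schwarz inequality. Averaging over $S$ and $T$ gives (14). $\square$

**Lemma 2.** *Condition (13) holds, with constants depending only on $\Delta$ or $\nu$, in each of the following cases:*

*(i) the maximum degree is at most $\Delta$ and every edge has $\tanh J_e\le1/(\Delta-1)$;*

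*(ii) the graph is a subgraph of $\mathbb Z^\nu$ and the coupling is $\lambda\le\lambda_c$.*

*Proof.* For (i), allow external fields in $[0,h]$, where $0<h\le1$. Let $\mu$ be the supremum of $\langle\sigma_u\rangle$ over all such models and all nodes $u$ of degree at most $\Delta-1$.

Fix any node $u$, and let $\langle\cdot\rangle'$ refer to the model with $u$ deleted. For each neighbor $v$, set $t_v=\tanh J_{uv}$ and $x_v=t_v\langle\sigma_v\rangle'$. Note that $x_v\le\mu/(\Delta-1)$.

Let $Z_{\rm e}$ and $Z_{\rm o}$ be the sums of $\langle\sigma_B\rangle'\prod_{v\in B}t_v$ over the even and the odd sets $B$ of neighbors. If $h_u$ is the field at $u$, then

$$\langle\sigma_u\rangle=\tanh\big(h_u+\operatorname{artanh}(Z_{\rm o}/Z_{\rm e})\big)\le h+Z_{\rm o}/Z_{\rm e}.$$

Representing the fields by an extra spin, (F2) gives $\langle\sigma_B\rangle'\le\sum_{v\in B}\langle\sigma_v\rangle'\langle\sigma_{B\setminus v}\rangle'$ for odd $B$. By (F1), the even sets containing $v$ contribute at least $x_v\sum_{v'\ne v}x_{v'}$ to $Z_{\rm e}$. Therefore,

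$$\frac{Z_{\rm o}}{Z_{\rm e}}\le\sum_vx_v-\frac1{Z_{\rm e}}\sum_vx_v^2\sum_{v'\ne v}x_{v'}. \tag{18}$$

Suppose $u$ has degree at most $\Delta-1$. Then $Z_{\rm e}\le e$, $\sum_vx_v\le\mu$, and $x_v\le\mu/2$.

If $\sum_vx_v\ge3\mu/4$, then $\sum_{v'\ne v}x_{v'}\ge\mu/4$ and $\sum_vx_v^2\ge9\mu^2/(16\Delta)$. In this case (18) is at most $\mu-\mu^3/(20\Delta)$. The same bound holds trivially if $\sum_vx_v<3\mu/4$.

Taking the supremum gives $\mu^3\le20\Delta h$. By (18) again, every node has magnetization at most $Ch^{1/3}$.

Now apply the field $h$ on $U$ only. Let $Y=\sum_{v\in U}\sigma_v$, and indicate the field by a subscript. By (F1),

$$h\langle\sigma_uY\rangle_0\le\langle\sigma_ue^{hY}\rangle_0=\langle\sigma_u\rangle_h\exp\Big(\int_0^h\langle Y\rangle_z\,dz\Big)\le Ch^{1/3}e^{C|U|h^{4/3}}.$$

The choice $h=|U|^{-3/4}$ gives (13) with $\gamma=1/2$.

For (ii), (F1) bounds $R(u,v)$ by the critical free two-point function of $\mathbb Z^\nu$. This function is $O(|u-v|^{-1/4})$ for $\nu=2$ [McCoy and Wu, 1973]. It is $O(|u-v|^{2-\nu})$ for $\nu\ge3$, by the infrared bound (see [Duminil-Copin, 2017]). Summing over the $|U|$ nearest lattice points gives (13) with $\gamma=1/(4\nu)$. $\square$

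**Lemma 3.** *Let $M\in\mathcal I(\Delta,\lambda)$, for any $\lambda>0$, and set $\delta=\lambda e^{-8\lambda\Delta}/(16\Delta^2)$. At least $\delta\,\mathrm{dist}(M)$ edges $e\in E_1\triangle E_2$ satisfy $|R_1(e)-R_2(e)|\ge\delta$.*

*Proof.* Let $H$ be the exponent in (1) for the second model minus that for the first. Interpolate the couplings linearly, with parameter $z\in[0,1]$. Then

$$\lambda\sum_{e\in E_1\triangle E_2}|R_1(e)-R_2(e)|\ge\mathbb E_2H-\mathbb E_1H=\int_0^1\operatorname{Var}_z(H)\,dz .$$

Greedily choose at least $\mathrm{dist}(M)/(8\Delta^2)$ edges of $E_1\triangle E_2$ that form an induced matching in $\mathcal G_1\cup\mathcal G_2$. Condition on all spins outside this matching.

The matched pairs become independent, and each has density at least $e^{-8\lambda\Delta}$ with respect to the uniform law. Each contributes $\pm\lambda\sigma_u\sigma_v$ plus linear terms to $H$. So each contributes at least $\lambda^2e^{-8\lambda\Delta}$ to the conditional variance.

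It follows that $\sum_{e\in E_1\triangle E_2}|R_1(e)-R_2(e)|\ge2\delta\,\mathrm{dist}(M)$. Each term is at most $1$, which proves the claim. $\square$

Since $\mathcal L(\nu,\lambda)\subseteq\mathcal I(2\nu,\lambda)$, Lemma 3 also covers lattices.

**Lemma 4.** *Suppose both models satisfy (13). Fix disjoint nonempty compact sets $A_0,A_1\subseteq[0,1]^2$ with $(0,0)\in A_0$. Let $N_-$ count the pairs $u<v$ with $(R_1(u,v),R_2(u,v))\in A_1$. Let $N_+$ count those for which this point is outside $A_0$. For $0<d\le p/4$, $O(\log(p/d))$ samples give an estimate in $[N_--d,\,N_++d]$ with probability at least $3/4$.*

*Proof.* Bernstein approximation gives a polynomial $g:[0,1]^2\to[0,1]$ with $g(0,0)=0$, $g\le1/8$ on $A_0$, and $g\ge7/8$ on $A_1$. For $k\ge3q$, define

$$\varphi\triangleq\sum_{j=k}^{2k-1}\binom{2k-1}{j}g^j(1-g)^{2k-1-j}.$$

We have $0\le\varphi\le(4g)^k$ and $0\le1-\varphi\le(4(1-g))^k$. Hence $\varphi\ge1-2^{-k}$ on $A_1$. Since $g\le C(x+y)$, we also have $\varphi\le C2^{-k}(x^q+y^q)$ on $A_0$. The bounded row sums of $w$ give $N_-\le Cp$ and

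$$N_--Cp2^{-k}\le\sum_{u<v}\varphi(R_1(u,v),R_2(u,v))\le N_++Cp2^{-k}. \tag{19}$$

Write $\varphi=\sum c_{ab}x^ay^b$. The middle term of (19) equals $\frac p2\big(\sum c_{ab}s_{ab}-\varphi(1,1)\big)$. We estimate it by substituting $\hat s_{ab}$.

For an integer $B$ depending only on $g$, all monomials have degree between $k$ and $Bk$, and $\sum|c_{ab}|\le B^k$. Take $n=8B^3k$, so that $\binom na\binom nb\ge(8B^2)^k$. If $k\le c\log p$ for a small $c$, then (14) gives $\operatorname{Var}\hat s_{ab}\le C(2B)^{-2k}$. The estimate therefore has standard deviation at most $Cp2^{-k}$. Choose $k=\log_2(p/d)+O(1)$ and apply Chebyshev's inequality.

If this $k$ exceeds $c\log p$, then $\log p=O(\log(p/d))$. In that case, estimate all correlations to a small constant accuracy using Hoeffding's inequality. Count the pairs whose estimates are closer to $A_1$ than to $A_0$. $\square$

### A.1 Upper Bounds in Theorems 1, 2 and 4

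Average $W_S^2$ over $m$ disjoint sets of index $(a,b)$. By Lemma 1(i), the variance is at most $3^{a+b}s_{ab}^2/m$. So any finite list of tame moments can be estimated to any fixed accuracy with a number of samples independent of $p$. This proves the upper bound in (4).

In Theorem 2, all moments are tame by (F3). Estimate those with $a+b\le k$ to within $1/(2k)$. Output the midpoint of the range of $f$ over the members consistent with these estimates. The limiting error is at most $\omega_k/2$, which proves the upper bound in (7).

A constant guess gives the upper bound in (9). By Lemma 3, distinct graphs differ by at least $\delta$ in some correlation. Estimating all correlations therefore shows that $n_{\rm test}=O(\log p)$ for every $\lambda$.

### A.2 Upper Bounds in Theorem 3

Let $t=\tanh\lambda$ and $k=\lfloor(n+1)t^2/(1+t^2)\rfloor$. This $k$ maximizes $\binom nkt^{2k}$, so

$$\binom nkt^{2k}\ge\frac{(1+t^2)^n}{n+1}. \tag{20}$$

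For $n$ above a constant, $3q\le k\le n-2$. Expand

$$(x-y)^2(x^k+y^k)=\sum c_{ab}x^ay^b,$$

and use the statistic $\sum c_{ab}\hat s_{ab}$.

If the graphs are equal, its mean is zero. Suppose $\mathrm{dist}\ge d$. The polynomial is nonnegative, and every edge has correlation at least $t$ in its own model. By Lemma 3, the mean is at least $\mu_1\triangleq2\delta^3t^kd/p$.

Each of the six monomials has $\binom na\binom nb\ge\binom nk/n^2$. If $6^n\le p^\gamma$, Lemmas 1 and 2 bound the variance by $Cn^{2q+2}/\binom nk$. Threshold the statistic at $\mu_1/2$. By Chebyshev's inequality and (20), the error probability is at most

$$Cn^{2q+3}(p/d)^2(1+t^2)^{-n}.$$

This is at most $1/4$ for a suitable

$$n=\frac{2\log(p/d)+O(1+\log\log(p/d))}{\log(1+t^2)}.$$

The condition $6^n\le p^\gamma$ holds when $d\ge p^{1-c}$ and $c$ is small. For smaller $d$, the $O(\log p)$ test applies. This proves the upper bounds in (a).

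For (b), (F3) bounds all row sums of correlations by a constant $K_0$, for degrees at most $\Delta$ and couplings at most $\lambda$. By (F2), $\sum_{u,v}\partial R(u,v)/\partial J_e\le2K_0^2$. Moving from $\mathcal G_1$ to $\mathcal G_1\cap\mathcal G_2$ and then to $\mathcal G_2$ gives

$$\sum_{u,v}|R_1(u,v)-R_2(u,v)|\le2\lambda K_0^2\,\mathrm{dist}.$$

Apply Lemma 4 with $A_0=\{|x-y|\le\delta/2\}$, $A_1=\{|x-y|\ge\delta\}$ and tolerance $\delta d$. We have $N_+\le C\,\mathrm{dist}$ from the last display, and $N_-\ge\delta\,\mathrm{dist}$ from Lemma 3. Dividing the estimate by $\delta$ proves (b).

### A.3 Upper Bounds in Theorem 5

Two nonadjacent nodes are joined by at most $\Delta(\Delta-1)^{\ell-2}$ paths of length $\ell\ge2$. By (F3), their correlation is at most $r_0\triangleq\Delta t^2/(1-(\Delta-1)t)$. Adjacent nodes have correlation at least $r_1\triangleq\tanh\alpha$, which exceeds $r_0$ by (10).

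Apply Lemma 4 with

$$A_0=[0,r_0]^2\cup[r_1,1]^2,\qquad A_1=([0,r_0]\times[r_1,1])\cup([r_1,1]\times[0,r_0]).$$

Then $N_-=N_+=\mathrm{dist}$, which proves the upper bound in (a). The upper bounds in (b) and (c) follow by recovering both graphs exactly from $O(\log p)$ samples [Bresler, 2015].

## B Proofs of Necessary Conditions

### B.1 Gaussian Comparison Lemma

Suppose $\mathrm{TV}(Q_M^n,Q_{M'}^n)<1/2$. Averaging over relabelings shows that no test separates the relabelings of $M$ from those of $M'$ with both errors at most $1/4$. In particular,

$$\epsilon_{n,p}(f)\ge\frac{|f(M)-f(M')|}{2p}. \tag{21}$$

To bound the total variation, we use the following consequence of the FKG inequality.

**(F4)** [Newman, 1980] Let $F,G$ be functions of the spins of independent ferromagnets. Suppose that flipping spin $j$ changes $F$ by at most $2\ell_j$ and $G$ by at most $2\ell_j'$. Then
$$|\operatorname{Cov}(F,G)|\le\sum_{j,j'}\ell_j\ell'_{j'}\operatorname{Cov}(\sigma_j,\sigma_{j'}).$$

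We need two properties of a pair.

- It is *$(L,\tau)$-local*, with $\tau\le1$, if there is a symmetric reflexive relation $\sim$ on $V$ such that each node is related to at most $L$ nodes and $\sum_{v\not\sim u}R_j(u,v)\le\tau$ for all $u$ and $j$.
- It is *$(\zeta,\kappa)$-smooth* if some set $I$ of at least $\zeta p$ nodes is independent in both graphs and, in both models, each spin in $I$ takes each value with conditional probability at least $\kappa$ given the other spins.

A disjoint union of blocks of size at most $L$ is $(L,0)$-local. A pair with at least $\zeta p$ nodes isolated in both graphs is $(\zeta,1/2)$-smooth.

**Lemma 5.** *Let $M,M'$ be $(L,\tau)$-local, $(\zeta,\kappa)$-smooth pairs on $p$ nodes. For $n\ge1$ and a constant $C$ depending only on $\kappa$,*

$$\mathrm{TV}(Q_M^n,Q_{M'}^n)\le\tfrac12\Gamma_n(M,M')+C^n\zeta^{-1/2}\big(\tau+L^2/\sqrt p\big)^{1/4}. \tag{22}$$

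*Proof.* Set $D=4^n$ and $\theta=(\tau+L^2/\sqrt p)^{1/4}$. We may assume $\theta\le1$.

Let $N_x$ count the nodes of type $x$. Given the histogram $N$, the relabeled data are uniform over all arrangements. It therefore suffices to compare histograms. They correspond bijectively to the vectors $W=(W_S)_{S\ne\emptyset}$ through

$$N_x=D^{-1}\Big(p+\sqrt p\sum_SW_S\chi_S(x)\Big). \tag{23}$$

*Step 1: smoothing.* Fix distinct types $x,x'$, and condition on all spins outside $I$. The types in $I$ are then independent, and each gives probability at least $\kappa^{2n}$ to every value. So each can be generated by deciding, with probability $2\kappa^{2n}$, to draw it uniformly from $\{x,x'\}$.

Let $m$ be the number of nodes so chosen. Given these nodes and all other types, $N_x$ is a shifted $\mathrm{Bin}(m,1/2)$ variable. Its total variation distance from a unit shift is at most $(m+1)^{-1/2}$. Since $\mathbb E(m+1)^{-1}\le(2\kappa^{2n}|I|)^{-1}$, moving one count from $x'$ to $x$ changes the law of $N$ by at most $(\zeta\kappa^{2n}p)^{-1/2}$. Hence, for every integer vector $\xi$ with zero sum,

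$$\mathrm{TV}(N,N+\xi)\le\|\xi\|_1(\zeta\kappa^{2n}p)^{-1/2}. \tag{24}$$

Define a map $\psi$ on $\mathbb R^{D-1}$ as follows. Compute real counts by (23), round all but the last to the nearest integer, and choose the last so that the total is $p$.

Let $Z$ be an independent standard Gaussian vector. Then $\psi(W+\theta Z)=N+\xi$, where $\xi$ is independent of $N$. Rounding at most doubles an absolute value, so $\mathbb E\|\xi\|_1\le4\theta\sqrt{pD}$. Applying (24) to both pairs gives

$$\mathrm{TV}(N,N')\le C^n\zeta^{-1/2}\theta+\mathrm{TV}(W+\theta Z,W'+\theta Z). \tag{25}$$

*Step 2: approximate integration by parts.* Let $g$ have first and second partial derivatives bounded by $3\theta^{-3}$. We claim that

$$\big|\mathbb E[W_Sg(W)]-s_S\,\mathbb E\,\partial_Sg(W)\big|\le C^n\theta. \tag{26}$$

Define the vector $W^u$ by $W_T^u=p^{-1/2}\sum_{v\sim u}\chi_T(X_v)$. Then

$$\mathbb E[W_Sg(W)]=p^{-1/2}\sum_u\mathbb E[\chi_S(X_u)g(W-W^u)]+p^{-1/2}\sum_u\mathbb E\big[\chi_S(X_u)\big(g(W)-g(W-W^u)\big)\big]. \tag{27}$$

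Each expectation in the first sum is a covariance, because $\mathbb E\chi_S(X_u)=0$. The function $g(W-W^u)$ depends only on nodes $v\not\sim u$. One spin flip changes it by at most $6D\theta^{-3}/\sqrt p$. By (F4), the first term of (27) has absolute value at most $6nD\theta^{-3}\tau$.

Each coordinate of $W^u$ is at most $L/\sqrt p$ in absolute value. By Taylor's theorem, the second term of (27) equals

$$\sum_T\mathbb E[U_{ST}\,\partial_Tg(W)]+O\big(D^2\theta^{-3}L^2/\sqrt p\big),\qquad U_{ST}\triangleq\frac1p\sum_u\sum_{v\sim u}\chi_S(X_u)\chi_T(X_v).$$

Flip symmetry and locality give $|\mathbb EU_{ST}-s_S\mathbf 1\{S=T\}|\le\tau$. One spin flip changes $U_{ST}$ by at most $4L/p$, and the correlations have row sums at most $2L$. So (F4) gives $\operatorname{Var}U_{ST}\le16nL^3/p$.

The total error is at most $C^n\theta^{-3}(\tau+L^2/\sqrt p)=C^n\theta$, which proves (26).

*Step 3: interpolation.* Let $Y$ have independent coordinates $Y_S\sim\mathcal N(0,s_S)$. For a Borel set $A$, let $h(w)=\mathbb P(w+\theta Z\in A)$. Differentiating the Gaussian density bounds the partial derivatives of $h$ of order $j\le3$ by $3\theta^{-j}$.

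Gaussian integration by parts gives, for $0<z<1$,

$$\frac{d}{dz}\mathbb Eh(\sqrt z\,W+\sqrt{1-z}\,Y)=\frac12\sum_S\mathbb E\big[W_Sg_S(W)-s_S\,\partial_Sg_S(W)\big],$$

where $g_S(w)=z^{-1/2}\,\mathbb E(\partial_Sh)(\sqrt z\,w+\sqrt{1-z}\,Y)$. Each $g_S$ satisfies the assumptions of (26). Integrating over $z$ yields

$$\mathrm{TV}(W+\theta Z,Y+\theta Z)\le C^n\theta. \tag{28}$$

The same holds for $M'$. Finally, the two KL divergences between $Y$ and $Y'$ sum to $\Gamma_n^2/2$. Pinsker's inequality gives $\mathrm{TV}(Y,Y')\le\Gamma_n/2$, and adding $\theta Z$ cannot increase this distance. Combining this with (25) and (28) proves (22). $\square$

### B.2 Completion of the Proof of Theorem 2

Let $\varrho=(\Delta-1)\tanh\beta<1$ and $r=\lfloor\log p/(8\log\Delta)\rfloor$. Set $u\sim v$ if their distance is at most $r$ in either graph. Then $L=O(p^{1/8})$, and (F3) gives $\tau\le C\varrho^r$.

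Every pair is smooth with $\zeta=1/(2\Delta+1)$ and $\kappa=1/(1+e^{2\beta\Delta})$. Lemma 5 now gives (6).

For the lower bound in (7), fix $n$ and take $k\ge2^{n+1}$. Any two pairs in the definition of $\omega_k$ satisfy $\Gamma_n\le2^n/k\le1/2$. By (6) and (21), $\limsup_p\epsilon_{n,p}(f)\ge\omega_k/2$. $\square$

### B.3 Ensemble Constructions and Remaining Proofs

**Ensemble 1 (matched moments).** This ensemble gives the lower bound in Theorem 1. Fix $n$ and $0<\epsilon<\epsilon^*(f)$; if $\epsilon^*(f)=0$, there is nothing to prove.

Let $s(M)$ list the tame moments with $a,b\le n$. Let $\mathcal K$ be the closure of

$$\{(f(M)/|M|,\,s(M)):M\in\mathcal C\}.$$

This set is compact. It is also convex, because disjoint unions average these points in proportion to size.

We claim that $\mathcal K$ meets $\mathcal K+(2\epsilon,0)$. Otherwise, some linear functional $\ell(y,s)=c_*y+c\cdot s$ satisfies

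$$\sup_{\mathcal K}\ell<\inf_{\mathcal K}\ell+2\epsilon c_*.$$

This forces $c_*>0$. Dividing by $c_*$ and centering gives $\epsilon^*(f)<\epsilon$, a contradiction.

Fix a small $0<\zeta\le2^{-n-1}$. By the claim, there are $A,A'\in\mathcal C$ with

$$\|s(A)-s(A')\|_\infty\le\zeta,\qquad \frac{f(A)}{|A|}-\frac{f(A')}{|A'|}\ge2\epsilon-\zeta.$$

For any $H$, there is $B\in\mathcal C$ with $s_{ab}(B)\ge H$ for all non-tame indices with $a,b\le n$. To construct it, choose a member with a sufficiently large moment for each such index. Replicate these members to a common size and take their union. If there are no such indices, let $B$ be one node.

Define $M_p$ as the disjoint union of

$$\Big\lfloor\frac{(1-2\zeta)p}{|A|}\Big\rfloor\text{ copies of }A,\qquad \Big\lfloor\frac{\zeta p}{|B|}\Big\rfloor\text{ copies of }B,\qquad\text{and isolated nodes}, \tag{29}$$

with $p$ nodes in total. Define $M_p'$ in the same way from $A'$ and $B$. As $p\to\infty$,

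$$s_{ab}(M_p)\to(1-2\zeta)s_{ab}(A)+\zeta s_{ab}(B)+\zeta,$$

and likewise for $M_p'$.

The limiting tame moments differ by at most $\zeta$. The other limiting moments are at least $\zeta H$, while their differences do not depend on $H$. For large $H$, this gives $\limsup_p\Gamma_n\le2^n\zeta\le1/2$.

The blocks have bounded size and at least $\zeta p$ nodes are isolated, so the last term of (22) vanishes. By (21),

$$\liminf_{p\to\infty}\epsilon_{n,p}(f)\ge(1-2\zeta)(\epsilon-\zeta/2).$$

Letting $\zeta\downarrow0$ and $\epsilon\uparrow\epsilon^*(f)$ completes the proof of Theorem 1. $\square$

**Ensemble 2 (isolated edges).** This is the isolated-edge construction of [Scarlett and Cevher, 2016; Source]. It gives the lower bounds in Theorems 3(a) and 5(a).

Let both graphs of $M'$ be empty. In $M$, let the first graph consist of $d\le p/4$ disjoint edges with coupling $\lambda$, and let the second be empty. With $t=\tanh\lambda$, we have $s_{a0}(M)=1+2dt^a/p$. All other moments of both pairs equal $1$.

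For $n\le c\log p$, Lemma 5 gives

$$\mathrm{TV}(Q_M^n,Q_{M'}^n)\le\frac dp(1+t^2)^{n/2}+o(1).$$

Consequently,

$$n_{\rm test}(p,d)\ge\min\Big\{c\log p,\ \frac{2\log(p/(4d))}{\log(1+t^2)}\Big\}. \tag{30}$$

Together with $n_{\rm test}\ge1$, this completes the proof of Theorem 3.

An estimator with error at most $d$ distinguishes distance $0$ from distance $3d$. Applying (30) with $3d$ edges and coupling $\beta$ completes the proof of Theorem 5(a). $\square$

**Ensemble 3 (magnetized components).** This ensemble gives the lower bounds in Theorem 4. For $\lambda>\lambda_c$, there is $K\ge1$ with the following property. For every large $L$, some admissible graph $\mathcal H$ with between $L$ and $KL$ nodes satisfies

$$|\mathcal H|^{-2}\sum_{u,v}R(u,v)\ge1/K. \tag{31}$$

We obtain this from known results.

- For bounded degree, take locally tree-like $\Delta$-regular expanders, which exist for all large even sizes. Conditioned on positive magnetization, their Ising measures converge locally to the plus measure on the tree [Montanari et al., 2012, Theorem 2.4]. That measure has positive magnetization, which gives (31).
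- For lattices, take boxes. For $\lambda>\lambda_c$, the free FK–Ising measure on a box has a cluster of density bounded away from zero with probability tending to one. See [Pisztora, 1996; Bodineau, 2005] for $\nu\ge3$ and [Couronné and Messikh, 2004] for $\nu=2$. Correlations equal connection probabilities, which gives (31).

Fix any two members $A,A'$ and a small $\zeta>0$. Use (29) with $B=(\mathcal H,\mathcal H)$ and $L=\lceil p^{1/8}\rceil$.

By Jensen's inequality, $s_{ab}(B)\ge LK^{-2n}$ for $a,b\le n$. So the moments of $M_p$ and $M_p'$ are at least $\zeta LK^{-2n}/2$ for large $p$. Their differences are at most $\max\{|A|,|A'|\}$, because the copies of $B$ contribute equally to both. Hence

$$\Gamma_n(M_p,M_p')=O\big((2K^2)^np^{-1/8}\big).$$

The last term of (22) is $O(C^np^{-1/16})$, with $C$ absolute. Both terms vanish for $n\le c\log p$, where $c$ depends only on $K$.

By additivity, $(f(M_p)-f(M_p'))/p$ tends to $(1-2\zeta)\big(f(A)/|A|-f(A')/|A'|\big)$. Applying (21) and optimizing over $A$, $A'$ and $\zeta$ proves (9).

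For testing, let $A$ have two nodes, joined in the first graph only. Let $A'$ be one node, and set $\zeta=1/8$. Then $\mathrm{dist}(M_p)\ge p/4$ for large $p$, while $\mathrm{dist}(M_p')=0$. This completes the proof of Theorem 4. $\square$

**Ensemble 4 (cliques with a missing edge).** This ensemble gives the lower bound in Theorem 5(b). Its building block is used for a different purpose in [Santhanam and Wainwright, 2012]. Write $\alpha=\alpha_0/\Delta$ and $\beta=\beta_0/\Delta$.

Let $\rho=\rho_m(z)$ be the pair correlation in an $m$-clique with coupling $z$, where $2\le m\le\Delta+1$ and $z\in[\alpha,\beta]$. Let $Y$ be the sum of $m-1$ of its spins. Then

$$(m-1)\rho=\langle Y\tanh(zY)\rangle,\qquad \langle Y^2\rangle=(m-1)(1+(m-2)\rho).$$

We use the inequalities $zy^2-z^3y^4/3\le y\tanh(zy)\le zy^2$. The upper one gives $\rho\le z/(1-(m-2)z)$, and hence $z^2\langle Y^2\rangle=O(1/\Delta)$. By (F2), $\langle Y^4\rangle\le3\langle Y^2\rangle^2$, so the lower one matches it. Uniformly in $m$ and $z$,

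$$\rho_m(z)=(1+O(1/\Delta))\frac z{1-mz}. \tag{32}$$

Since $\alpha_0<\beta_0$, we have $\rho_{m+1}(\alpha)\le\rho_m(\beta)$ for all $2\le m\le\Delta$ when $\Delta$ is large. By continuity, every value in $[\tanh\alpha,\rho_{\Delta+1}(\beta)]$ is the correlation of an admissible clique with uniform coupling.

Let $\mathcal H$ be a $(\Delta+1)$-clique with one edge removed, with coupling $\beta$. By (F1), its edge correlations lie in this interval.

Restoring the missing edge changes the correlation $\rho_0$ of its endpoints to

$$\rho_{\Delta+1}(\beta)=\frac{\rho_0+\tanh\beta}{1+\rho_0\tanh\beta}.$$

Therefore, for large $\Delta$,

$$\rho_0\ge\rho_{\Delta+1}(\beta)-\beta=\frac1\Delta\Big(\frac{\beta_0^2}{1-\beta_0}+O(1/\Delta)\Big)>\alpha.$$

So $\rho_0$ also lies in the interval.

Let $P=(\Delta+1)!$. Form one graph from $P$ copies of $\mathcal H$. Form another by taking, for each pair of nodes of $\mathcal H$, $P/\binom m2$ copies of an admissible $m$-clique with the same correlation.

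The two graphs have the same multiset of nonzero off-diagonal correlations, but the second has $P$ more edges. Pad them with isolated nodes to a common size, and pair each with an empty graph.

Fill half of the $p$ nodes, up to rounding, with copies of either pair, and leave the rest isolated. The two resulting pairs have $\Gamma_n=0$ for every $n$, while their edit distances differ by $\Omega(p)$. Lemma 5 and (21) complete the proof of Theorem 5(b). $\square$

**Ensemble 5 (double covers).** This ensemble gives the lower bound in Theorem 5(c). Let $m$ be the largest even integer at most $p/2$, and let $r=\lfloor\frac12\log p\rfloor$.

With high probability, a random cubic graph on $m$ nodes has independence number at most $6m/13$ [Bollobás, 1981]. Its expected number of cycles of length at most $2r$ is $O(4^r)=o(m)$. Delete one edge from each such cycle. This gives a graph $\mathcal H$ with girth greater than $2r$ and independence number at most $0.47m$.

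Let the first graph of $M$ be two copies of $\mathcal H$. Let the first graph of $M'$ be the bipartite double cover of $\mathcal H$. Pad both with at most three isolated nodes, and let both second graphs be empty. Then

$$\mathrm{sh}(M)\le0.47p+3,\qquad \mathrm{sh}(M')\ge p/2.$$

In either first graph, two nodes are joined by at most one path of length at most $r$. Let $R^0(u,v)=(\tanh\lambda)^j$ if there is such a path, of length $j$, and let $R^0(u,v)=0$ otherwise. By (F1) and (F3),

$$\sum_v|R(u,v)-R^0(u,v)|\le C\varrho^r,\qquad \varrho=(\Delta-1)\tanh\lambda<1.$$

Apart from the padding, both graphs are double covers of $\mathcal H$. They therefore have the same number of paths of each length $j\le r$. It follows that $|s_{a0}(M)-s_{a0}(M')|\le Ca\varrho^r$. All other moments equal $1$.

Thus $\Gamma_n\le Cn2^n\varrho^r=o(1)$ for $n\le c\log p$ and small $c$. By (6) and (21), $\epsilon_{n,p}(\mathrm{sh})>1/100$ for large $p$. This completes the proof of Theorem 5. $\square$
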